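\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\mo}{\mathfrak{o}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ER}{\operatorname{ER}}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\Sd}{\mathfrak{S}(\mathbf{d})}
\newcommand{\hP}{\widehat{\Phi}}

\title{On universally consistent vertex nomination in sparse networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Vertex nomination asks for a ranking of the vertices of one network in which the counterpart of a given vertex of another network appears early. Lyzinski, Levin and Priebe showed that no nomination rule is consistent for all models. They asked how large a family of models one rule can serve, and whether a different loss would help. We answer both questions for edge-independent pairs of graphs whose edge probabilities are unknown and arbitrary apart from a bound $d_n/n$, where $\inf d_n>1$. The graphs may have unrelated marginals, any pattern of edge correlations, and vertices without counterparts. We prove that one rule attains the Bayes error at list length $k_n\le n/2$, for all such models and almost all vertices, if and only if $\log k_n\gg\log d_n$ and $\log(n/k_n)\gg d_n$. Universal consistency is therefore possible exactly when $d_n=o(\log n)$. The rule uses no seeds and no knowledge of the model, and the Bayes error is asymptotically the probability that the vertex of interest lies in a tree component of the graph of common edges. We also characterize the bounded monotone losses that admit a universally consistent rule, and we deduce an analogue of Stone's theorem for all sparse latent position models with integrable kernels.
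\end{abstract}

\section{Introduction}
\label{sec:intro}

Two networks often describe the same entities without sharing their labels. In the vertex nomination (VN) problem, a user selects a vertex $v^*$ of a graph $G_1$ and receives a ranked list of the vertices of a graph $G_2$. The search succeeds at level $k$ if the counterpart of $v^*$ is among the first $k$ entries. The early theory of VN was developed for stochastic block models \cite{Fishkind,LLFP}. Lyzinski, Levin and Priebe \cite{LLP} gave a general framework, in which a rule is consistent if its error approaches that of the Bayes optimal scheme, which knows the model.

In classification, one rule is consistent for every distribution \cite{Stone}, and there are analogues for vertex classification in latent position graphs \cite{TSP}. The main theorem of \cite{LLP} is that nothing of the kind holds for VN: at any level that is small compared with the order of $G_2$, every rule fails on some sequence of models. Agterberg et al.\ \cite{Agterberg} later showed that there are infinitely many maximal consistency classes.

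These results leave open what a practitioner can rely on. Sections 4.1 and 5 of \cite{LLP} ask how large a \emph{globally consistent} family can be, that is, a family served by a single rule. They also ask whether universal consistency can be restored by changing the loss. The positive examples in \cite{LLP} assume that corresponding vertices behave alike in the two graphs, and a two-block example there shows what can go wrong when they do not.

We resolve these questions for edge-independent models, and we make no assumption of similar behavior. Suppose that the graphs have $n$ vertices, and that all we know is that each pair is an edge of $G_1\cup G_2$ with probability at most $d_n/n$, where $\inf d_n>1$. This family has $3\binom n2$ free parameters, which may change arbitrarily with $n$ and cannot be estimated from the data. The Bayes optimal scheme knows all of them. For $\limsup k_n/n<1$, we prove that the family is globally consistent at level $(k_n)$ if and only if
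\begin{equation}
\label{eq:window}
\frac{\log k_n}{\log d_n}\to\infty
\qquad\text{and}\qquad
\frac{\log(n/k_n)}{d_n}\to\infty .
\end{equation}
For bounded $d_n$ this reads $k_n\to\infty$ and $k_n/n\to0$. Some level satisfies \eqref{eq:window} exactly when $d_n=o(\log n)$.

The explanation is that the optimal rank lives on two scales. If the component of $v^*$ in $G_1\cap G_2$ contains a cycle, then a scheme that knows nothing about the model typically finds the counterpart within $d_n^{O(1)}$ places. If the component is a tree, then even the Bayes optimal scheme typically needs $ne^{-O(d_n)}$ places. Between the two scales, knowledge of the model is asymptotically worthless. On either scale we construct models for which it is indispensable.

The rest of this section relates our results to graph matching and fixes notation. Section~\ref{sec:VN} defines the models and our scheme. Section~\ref{sec:bayes} determines the Bayes error. Section~\ref{sec:consistency} characterizes global consistency and then treats other losses, latent position models and covariates. Section~\ref{sec:disc} discusses what remains open. All proofs are in the appendices.

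\subsection{Connections to graph matching}

Nomination at level $1$ is essentially partial graph matching. For correlated Erd\H{o}s--R\'enyi graphs of constant degree, Ganassali, Lelarge and Massouli\'e \cite{GLM} identified the tree components of the intersection graph as an obstruction to matching. Thresholds for partial recovery were found by Wu, Xu and Yu \cite{WXY} and by Ding and Du \cite{DD}. Du \cite{Du} bounded the optimal fraction of matched vertices in terms of balanced loads. At degree $n^{o(1)}$ his two bounds correspond to the $2$-core and the giant component, and they do not meet.

For inhomogeneous graphs, the closest work is that of Vassaux \cite{Vassaux}. For sparse graphs subsampled from a common parent, he matches as many vertices as have balanced load above $1+\epsilon$. He also proves a converse for small tree components under a lower bound on all edge probabilities, and asks whether that bound is needed. Theorem~\ref{thm:scales}(ii) shows that it is not. The vertices of load exactly $1$, which can be a positive fraction, are left undecided in both \cite{Du} and \cite{Vassaux}.

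We borrow from these works. The objective that our scheme maximizes is a case of the edge--vertex functional in \cite{Du}. Lemma~\ref{lem:false} is a variant, with its own short proof, of the first moment bounds in \cite{DD,Du,Vassaux}. The idea of permuting tree components is from \cite{GLM}. The new ingredients are a percolation estimate that is uniform over all sparse matrices of edge probabilities (Lemma~\ref{lem:forest}), a converse on the sharp scale $ne^{-O(d_n)}$, and the lower bounds that separate universal rules from the Bayes optimal scheme (Proposition~\ref{prop:lower}). The first of these is related to the stability of the giant component, which Bollob\'as, Janson and Riordan \cite{BJR} proved for convergent kernels.

\subsection{Notation and background}

We write $V=[n]$ and identify a graph with its edge set. For a set $M$ of pairs and $X\subseteq V$, we let $M[X]$ be the pairs of $M$ contained in $X$, and $M_X$ the pairs of $M$ that meet $X$. The Erd\H{o}s--R\'enyi graph on $V$ with edge probability $q$ is $\ER(q)$. Logarithms are natural, and ``whp'' means with probability tending to one. Throughout, $\mathbf d=(d_n)$ is a sequence with $\inf_n d_n>1$, and we usually write $d$ for $d_n$ and $k$ for $k_n$.

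\section{Vertex nomination in sparse networks}
\label{sec:VN}

\begin{definition}[Templates and the family $\Sd$]
A \emph{template} $\theta$ assigns to each pair $e\in\binom V2$ a distribution on $\{0,1\}^2$. It generates $(G_1,G_2)$ by drawing the vectors $(\one\{e\in G_1\},\one\{e\in G_2\})$ independently from these distributions. Let $p_e=\p(e\in G_1\cup G_2)$. Call $e$ \emph{light} if $p_e\le d_n/n$ and \emph{heavy} otherwise. The family $\Sd$ consists of all sequences of templates, one for each $n$, such that
\[
\sum_{e\text{ heavy}}p_e=o(n).
\]
\end{definition}

The allowance for heavy pairs lets us cover unbounded kernels. Our negative results do not use it.

\begin{example}[Correlated edges]
\label{ex:RER}
The running example of \cite{LLP} has both graphs distributed as $\ER(P)$, with a matrix $R$ of edge correlations. It belongs to $\Sd$ whenever $\max P_{ij}\le d/(2n)$, for any feasible $R$. A special case is obtained by keeping each edge of an $\ER(\lambda/n)$ graph with probability $s$, independently in $G_1$ and $G_2$.
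\end{example}

\begin{example}[Changes of behavior and junk vertices]
\label{ex:junk}
The two marginals need not be related. For instance, they may be sparse block models with different blocks and different connection matrices. Vertices without counterparts, the junk vertices of \cite{LLP}, are also covered: pair them off arbitrarily, and give a product distribution to every pair that meets one of them.
\end{example}

The labels of $G_2$ are hidden by a bijection $\mo$ from $V$ to a disjoint set $W$. A \emph{scheme} $\Phi$, which may be randomized, maps $(G_1,\mo(G_2),v)$ to an ordering of $W$. A \emph{rule} is a sequence of schemes. We write $r_\Phi(v)$ for the position of $\mo(v)$ in the ordering produced for $v$.

We take $\mo$ uniformly at random, independently of the graphs. This replaces the label-independence axiom of \cite{LLP} and yields the same Bayes error when $G_2$ is asymmetric. Sparse graphs have many automorphisms, and a random $\mo$ prevents a scheme from profiting from the way it breaks ties.

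For an injection $\mu:S\to W$ with $S\subseteq V$, let
\[
M(\mu)=\{e\in G_1[S]:\mu(e)\in\mo(G_2)\},
\]
and call $|M(\mu)|-|S|$ the \emph{surplus} of $\mu$.

\begin{definition}[The scheme $\hP$]
Given $(G_1,\mo(G_2),v)$, proceed as follows, breaking all ties uniformly at random.
\begin{enumerate}
\item Choose $\hat\mu:S\to W$ with maximal surplus, over all $S\subseteq V$.
\item Join $G_1$ and $\mo(G_2)$ by the edges $\{x,\hat\mu(x)\}$, $x\in S$. On the resulting graph, run a simple random walk from $v$ that stops with probability $1/2$ before each step (and at once if $v$ is isolated).
\item Order the vertices $w\in W$ by decreasing probability that the walk stops at $w$. Keep the first $\lfloor\sqrt n\rfloor$ entries in place and shuffle the rest uniformly.
\end{enumerate}
\end{definition}

Step 2 is personalized PageRank \cite{BrinPage}. The shuffle in Step 3 is needed only for lists of length close to $n$. The scheme depends neither on $\mathbf d$ nor on the level.

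\section{Bayes error in sparse vertex nomination}
\label{sec:bayes}

As in \cite{LLP}, the level-$k$ error is $L_k(\Phi,v)=\p(r_\Phi(v)>k)$. The Bayes error $L_k^*(v)$ is its minimum over all schemes, including those that depend on the template. Ranking $w$ by the posterior probability that $\mo(v)=w$ attains this minimum for all $k$ at once.

Unless stated otherwise, $v^*$ is uniform on $V$ and independent of everything else. We write $L_k(\Phi)$ and $L_k^*$ for the two errors averaged over $v^*$. Let
\[
H=G_1\cap G_2 .
\]
A vertex is \emph{cyclic} if its component in $H$ contains a cycle, and \emph{acyclic} otherwise. The following theorem is proved in Appendix~\ref{app:scales}.

\begin{theorem}
\label{thm:scales}
For every $\eta>0$ there is a constant $C$, depending only on $\eta$ and $\inf_n d_n$, such that the following hold for every sequence in $\Sd$ when $d=n^{o(1)}$.
\begin{itemize}
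\item[(i)] The rule $\hP$ satisfies
\[
\limsup_{n\to\infty}\ \p\big(v^*\text{ is cyclic and } r_{\hP}(v^*)>d^{C}\big)\le\eta .
\]
\item[(ii)] Every rule $\Psi$, even one that knows the templates, satisfies
\[
\limsup_{n\to\infty}\ \p\big(v^*\text{ is acyclic and } r_{\Psi}(v^*)\le ne^{-Cd}\big)\le\eta .
\]
\end{itemize}
\end{theorem}

Condition \eqref{eq:window} says that, for each $C$, eventually $d^C\le k\le ne^{-Cd}$. It forces $d=o(\log n)$. Applying (ii) to the Bayes optimal scheme therefore gives the following.

\begin{corollary}
\label{cor:bayes}
If \eqref{eq:window} holds, then for every sequence in $\Sd$,
\[
L_k(\hP)=L_k^*+o(1)=\p(v^*\text{ is acyclic})+o(1).
\]
\end{corollary}

\noindent{\bf Example \ref{ex:RER}, continued.}
In the subsampling model with fixed $\lambda$ and $s$, the graph $H$ is $\ER(\lambda s^2/n)$. Whenever $k\to\infty$ and $k=o(n)$, the Bayes error converges to the smallest nonnegative root of $x=e^{-\lambda s^2(1-x)}$. Thus the gap between the $2$-core and the giant component in \cite{Du} closes as soon as the list length diverges.

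\medskip
\noindent{\bf Example \ref{ex:junk}, continued.}
Under \eqref{eq:window}, the asymptotic Bayes error depends only on the probabilities $\p(e\in H)$. Edges present in only one graph neither help nor hurt, however they are distributed.

\begin{remark}
Theorem~\ref{thm:scales} also bounds the cost of not knowing the model at every level. For any rule $\Psi$, we have $r_{\hP}(v^*)\le e^{Cd}\,r_\Psi(v^*)$ with probability at least $1-2\eta-o(1)$. For bounded $d$ the cost is a constant factor in the length of the list.
\end{remark}

\section{Global consistency}
\label{sec:consistency}

\begin{definition}
\label{def:consistent}
The \emph{regret} of $\Phi$ under $\theta$ is $R_k(\Phi,\theta)=L_k(\Phi)-L_k^*$. A family is \emph{level-$(k_n)$ globally consistent} if there is a rule whose regret at level $k_n$ tends to zero along every sequence in the family.
\end{definition}

The regret is an average of nonnegative terms, so this is the consistency of \cite{LLP}, required at all but $o(n)$ vertices. Some exceptional vertices must be allowed. For $4\le k=o(n)$, let $G_1$ be empty, and let the edges of $G_2$ form two fixed disjoint cycles of lengths $k$ and $k-1$, one of which passes through $v$. Then $L_k^*(v)=0$, but a rule that does not know the template cannot tell which cycle to list. In exchangeable models the exceptions disappear; see Corollary~\ref{cor:stone}.

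Our main result follows. It and the other theorems of this section are proved in Appendix~\ref{app:rest}.

\begin{theorem}
\label{thm:main}
Suppose that $\limsup k_n/n<1$. The family $\Sd$ is level-$(k_n)$ globally consistent if and only if \eqref{eq:window} holds, and in that case $\hP$ is consistent for the whole family. In particular, such a level exists if and only if $d_n=o(\log n)$.
\end{theorem}

For the negative half, define for $C\ge2$ the set of levels
\[
B_n(C)=\Big\{1\le k\le(1-1/C)n\ :\ k\le d^C\ \text{ or }\ k\ge ne^{-Cd}\Big\}.
\]

\begin{proposition}
\label{prop:lower}
There are distributions $\Pi_n$ on templates without heavy pairs such that, for every $C\ge2$,
\[
\liminf_{n\to\infty}\ \inf_{\Phi}\ \min_{k\in B_n(C)}\ \E_{\theta\sim\Pi_n}R_k(\Phi,\theta)>0 .
\]
\end{proposition}

The proof is in Appendix~\ref{app:lower}. Its main construction adds noise edges to $G_2$, but only on a secret random half of the pairs. Without the secret, the noise is an Erd\H{o}s--R\'enyi graph. With it, the noise edges at a vertex form a signature that rules out all but a fraction $e^{-cd}$ of the false candidates. Signatures combine along paths of common edges, which is why no finite $C$ suffices.

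\subsection{Other loss functions}

A \emph{loss} is a sequence of nondecreasing functions $\ell_n:[n]\to[0,1]$. The risk of $\Phi$ is $\E\,\ell_n(r_\Phi(v^*))$, and global consistency is defined by comparing it with the least risk available when the template is known. Theorem~\ref{thm:main} is the case $\ell_n(r)=\one\{r>k_n\}$ of the next result.

\begin{theorem}
\label{thm:loss}
The family $\Sd$ is globally consistent for the loss $(\ell_n)$ if and only if
\[
\sum_{k\in B_n(C)}\big(\ell_n(k+1)-\ell_n(k)\big)\to0\qquad\text{for every }C\ge2 .
\]
In that case $\hP$ is consistent for the whole family.
\end{theorem}

For example, the logarithmic loss $\log r/\log n$ admits a globally consistent rule exactly when $d_n=o(\log n)$. The reciprocal rank loss $1-1/r$ and the normalized rank $r/n$ never do.

\subsection{Latent position models}

The closest analogue of Stone's setting has a fixed distribution and independent, identically distributed vertices. Let $\kappa_{11},\kappa_{10},\kappa_{01}$ be nonnegative, symmetric, integrable functions on $[0,1]^2$, with sum $\kappa$. Draw $X_1,\dots,X_n$ independently and uniformly from $[0,1]$. Given these positions, let the pairs be independent, with
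\[
\p\big(\one\{ij\in G_1\}=a,\ \one\{ij\in G_2\}=b\big)=\frac{\kappa_{ab}(X_i,X_j)}{\max\{n,\kappa(X_i,X_j)\}},
\qquad (a,b)\ne(0,0).
\]
The positions are not observed. This class contains the sparse versions of block models, degree-corrected block models and random dot product graphs, including those with power-law degrees of finite mean.

\begin{corollary}
\label{cor:stone}
Let $k_n\to\infty$ and $k_n/n\to0$. For all such kernels and every fixed vertex $v$, both $L_{k_n}(\hP,v)$ and $L^*_{k_n}(v)$ converge to the extinction probability of the following branching process. The root has a uniform type, and the children of an individual of type $x$ form a Poisson process with intensity $\kappa_{11}(x,y)\,dy$.
\end{corollary}

No smoothness, rank, irreducibility or identifiability condition is required.

\subsection{Networks with node covariates}

Covariates can improve nomination \cite{LLP,LPL}. Under \eqref{eq:window}, however, covariates from an alphabet of size $e^{O(d)}$ do not change the asymptotic Bayes error, however they depend on the graphs. They have total entropy $O(dn)$, so revealing them changes only the constant in the information bound \eqref{eq:info} below. Theorem~\ref{thm:scales}(ii) then remains true, and $\hP$ stays consistent although it ignores them.

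\section{Discussion}
\label{sec:disc}

For edge-independent models, the obstacle to universal consistency can be measured by what the model says about the identity of a vertex. When this is $o(\log n)$ nats per vertex, there is a range of list lengths in which it has no value and only the common edges matter. One rule is then optimal whether or not vertices behave alike in the two graphs.

Three questions remain. First, our results are information-theoretic, since Step 1 of $\hP$ is an exhaustive search. Low-degree lower bounds for correlated Erd\H{o}s--R\'enyi graphs \cite{DDL} suggest that no efficient rule has the same guarantee, and one may ask for a rule that is universally optimal among efficient rules. Second, Proposition~\ref{prop:lower} uses templates that change with $n$. We do not know whether one rule is consistent at a fixed level $k$ for all the fixed kernels of Corollary~\ref{cor:stone}. Third, once $d_n$ reaches order $\log n$, Theorem~\ref{thm:main} shows that some structural assumption is necessary, but it does not identify the weakest one.

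\appendix

\section{Proof of Theorem \ref{thm:scales}}
\label{app:scales}

In this appendix the templates belong to $\Sd$ and $d=n^{o(1)}$. Let $G^\circ$ be the set of light edges of $G_1\cup G_2$, and let $h$ be the number of its heavy edges, so that $\E h=o(n)$.

\subsection{Two lemmas}

The first lemma says that false matches contribute almost no surplus.

\begin{lemma}
\label{lem:false}
There is a sequence $\gamma_n\to0$ such that whp the following holds. Let $\sigma:S\to V$ be injective, let $U=\{x\in S:\sigma(x)\ne x\}$, and let $M\subseteq\binom S2$ satisfy $M\cup\sigma(M)\subseteq G_1\cup G_2$. If $|M_X|\ge|X|$ for all $X\subseteq U$, then $|M_U|\le|U|+\gamma_nn$.
\end{lemma}

\begin{proof}
For $x\in S$, put $\omega(x)=1-1/l$ if $x$ lies on a cycle of $\sigma$ of length $l$, and $\omega(x)=1$ if it lies on no cycle. For a pair put $\omega(e)=\max_{x\in e}\omega(x)$. The integer $a=\sum_{x\in S}\omega(x)$ is $|S|$ minus the number of cycles. There are at most $4^nn^a$ maps with a given $a$, because $\sigma$ is determined by $S$, a set containing one point of each cycle, and the images of the other $a$ points.

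First consider sets $M$ all of whose pairs meet $U$, and let $m=|M|$. The map $e\mapsto\sigma(e)$ splits $M$ into maximal chains $e,\sigma e,\dots,\sigma^{j-1}e$ of distinct pairs. A chain is \emph{open} if $\sigma^je\notin M$. Otherwise $\sigma^je=e$, and the chain is \emph{closed} if $\sigma^j$ fixes the endpoints of $e$ and \emph{twisted} if it exchanges them. Let there be $m_o$ open and $m_c$ closed chains, and put $f=m-m_c$. Then $|M\cup\sigma(M)|=m+m_o$.

A closed chain has length $j\ge2$, because its pairs meet $U$. Their endpoints lie on cycles whose lengths divide $j$, so the chain has total weight at most $j-1$. Hence
\[
f\ge m/2\qquad\text{and}\qquad f\ge\sum_{e\in M}\omega(e).
\]

Given $\sigma$, we count the sets $M$ with given $m,m_o,m_c$. The pairs in twisted chains consist of antipodal points of even cycles, so there are at most $2^n$ choices for them. The first pairs of the other chains can be chosen in at most
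\[
\frac{n^{2m_o}}{m_o!}\cdot\frac{n^{2m_c}}{m_c!}\le e^{2n}n^{m_o+m_c}
\]
ways, and their lengths in at most $2^m$ ways. The probability that $M\cup\sigma(M)\subseteq G^\circ$ is at most $(d/n)^{m+m_o}$. Put $\beta=\log(2d)/\log n$, which tends to zero. The expected number of such $(\sigma,M)$ with given $a,m,m_o,m_c$ is at most
\[
(8e^2)^n(2d)^{2m}n^{a-f}\le n^{6\beta n+a-(1-4\beta)f}.
\]
This is at most $2^{-n}$ if $(1-4\beta)f\ge a+7\beta n$, and there are only polynomially many values of the parameters. Since $a\le n$, whp every such $(\sigma,M)$ has $f\le a+12\beta n$.

Now let $M$ be as in the statement. Pairs that miss $U$ have weight zero, and there are at most $2h$ pairs $e\in M$ for which $e$ or $\sigma e$ is heavy. With $U(s)=\{x\in S:\omega(x)>s\}$, we obtain
\[
\int_0^1\big(|M_{U(s)}|-|U(s)|\big)\,ds=\sum_{e\in M}\omega(e)-a\le12\beta n+2h .
\]
The integrand is nonnegative by hypothesis, and $U(s)=U$ for $0\le s<1/2$. Hence $|M_U|-|U|\le24\beta n+4h$, and Markov's inequality for $h$ completes the proof.
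\end{proof}

The second lemma says that a forest of large trees cannot be both extensive and nearly isolated.

\begin{lemma}
\label{lem:forest}
For every $\eta>0$ there is $\delta=\delta(\eta)>0$ such that whp the following holds. If $T\subseteq H$ is a forest with vertex set $Z$ and at most $\delta n$ components, and $|H_Z\setminus T|\le\delta n$, then $|Z|\le\eta n$.
\end{lemma}

\begin{proof}
Deleting the heavy edges adds at most $h$ components to $T$. At the cost of halving $\delta$, we may thus assume that $H$ has independent edges with probabilities $r_{uv}\le n^{-9/10}$. Put $r_{vv}=0$ and $x_v^Z=\sum_{u\in Z}r_{uv}$.

We first approximate the vectors $x^Z$ by sampling. Form $Z'$ by keeping each point of $Z$ with probability $n^{-1/2}$. Then $\sqrt n\,x_v^{Z'}$ has mean $x_v^Z$, variance at most $n^{-3/10}$, and independent summands bounded by $n^{-2/5}$. By Bernstein's and Markov's inequalities, for large $n$ some outcome has $|Z'|\le2\sqrt n$ and
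\[
\max_v\big|\sqrt n\,x_v^{Z'}-x^Z_v\big|\le n^{-1/10}.
\]
So there is a set $\mathcal Y$ of $e^{o(n)}$ nonnegative vectors such that every $x^Z$ is within $n^{-1/10}$ of some $y\in\mathcal Y$ in each coordinate.

Fix $Z$ and $s\in(0,1/2)$. A rooted forest on $Z$ is specified by giving each vertex a parent or declaring it a root. Summing over forests with at most $\delta n$ components therefore gives
\[
\sum_T\p(T\subseteq H)\le s^{-\delta n}\prod_{v\in Z}(x_v^Z+s).
\]
For fixed $T$, the variable $Q=|H_Z\setminus T|$ is independent of $\{T\subseteq H\}$ and satisfies
\[
\p(Q\le\delta n)\le s^{-\delta n}\,\E s^Q\le s^{-\delta n}e^{-(1-s)\E Q},
\qquad
\E Q\ge\frac12\sum_{v\in Z}x_v^Z+\sum_{v\notin Z}x_v^Z-n^{1/10}.
\]
Let $y\in\mathcal Y$ approximate $x^Z$. The probability that $Z$ carries a forest as in the statement is at most
\[
e^{o(n)}s^{-2\delta n}\prod_{v\in Z}(y_v+2s)e^{-(1-s)y_v/2}\prod_{v\notin Z}e^{-(1-s)y_v}.
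\]
For $|Z|>\eta n$ and $g>0$, multiply this by $e^{g(|Z|-\eta n)}\ge1$. Then sum over all $y\in\mathcal Y$ and all $Z\subseteq V$. The sum over $Z$ factorizes, so the failure probability is at most
\[
e^{o(n)}\big[s^{-2\delta}e^{-g\eta}\psi(g,s)\big]^n,
\qquad
\psi(g,s)=\sup_{x\ge0}\Big\{e^g(x+2s)e^{-(1-s)x/2}+e^{-(1-s)x}\Big\}.
\]

For $x>0$ we have $xe^{-x/2}+e^{-x}<1$, because $x<2\sinh(x/2)$. The left side tends to zero at infinity. For small $g$, the expression defining $\psi(g,0)$ is thus at most $1$ on $[\eta/2,\infty)$. On $[0,\eta/2]$ it is at most $1+(e^g-1)\eta/2$. We can therefore choose $g$ with $\psi(g,0)<e^{g\eta}$. Next choose $s$ with $\psi(g,s)<e^{g\eta}$, which is possible since $\psi(g,s)\to\psi(g,0)$ as $s\to0$. Finally choose $\delta$ so small that the bracket is less than one.
\end{proof}

Let $\mathcal C(v)$ be the vertex set of the component of $v$ in $H$. For fixed $t\ge1/\delta(\eta)$,
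\begin{equation}
\label{eq:size}
\p\big(v^*\text{ acyclic},\ |\mathcal C(v^*)|>t\big)\le\eta+o(1),
\qquad
\p\big(v^*\text{ cyclic},\ |\mathcal C(v^*)|\le t\big)=o(1).
\end{equation}
The first bound is Lemma~\ref{lem:forest} applied to the union of the tree components with more than $t$ vertices. For the second, such a component contains a heavy edge or a light cycle of length at most $t$. The expected number of these is at most $\E h+td^t=o(n)$.

\subsection{Proof of part (i)}

Fix $\eta$ and an integer $t\ge2/\delta(\eta)$. Let $\sigma=\mo^{-1}\circ\hat\mu$, let $F$ be its set of fixed points, and put $U=S\setminus F$ and $M=M(\hat\mu)$. Removing a set $X$ from the domain of $\hat\mu$ changes the surplus by $|X|-|M_X|$, so maximality gives $|M_X|\ge|X|$. The pairs of $M$ that miss $U$ are exactly those of $H[F]$. By Lemma~\ref{lem:false}, whp the maximal surplus is at most $|H[F]|-|F|+\gamma_nn$.

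Let $Z$ be the set of vertices that lie in components of $H-F$ with more than $t$ vertices. Every edge of $H_Z$ lies inside $F\cup Z$. The restriction of $\mo$ to $F\cup Z$ therefore has surplus $|H[F]|-|F|+|H_Z|-|Z|$, and it follows that
\[
|H_Z|\le|Z|+\gamma_nn .
\]
A maximal forest in $H[Z]$ has at most $n/t$ components, so it omits at most $n/t+\gamma_nn$ edges of $H_Z$. Lemma~\ref{lem:forest} gives $|Z|\le\eta n$ whp.

Suppose that $v\notin Z$ and $|\mathcal C(v)|>t$. Then either $v\in F$, or the component of $v$ in $H-F$ has at most $t$ vertices and is joined to $F$ by an edge of $H$. In both cases we can fix a path in $H$ of length at most $t$ from $v$ to some $x\in F$, which meets $F$ only at $x$.

We show that most of these paths avoid vertices of large degree. Let $X$ be the set of vertices whose degree in $G_1\cup G_2$ exceeds $D=C_1d^3$. For large $n$ we have $\E|X|\le2n/(C_1d^2)$. Also $\E\sum_u\deg_{G^\circ}(u)^2\le2d^2n$, so the Cauchy--Schwarz inequality gives
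\[
\E|H_X|\le\E h+2n/\sqrt{C_1}.
\]
Each edge of $H$ meets at most one component of $H-F$, and so lies on at most $t$ of our paths. Hence at most $|X|+t|H_X|$ of the paths visit $X$. For large $C_1=C_1(\eta)$ and large $n$, the expectation of this number is at most $\eta n$.

If the path of $v$ avoids $X$, the walk can follow it to $x$, cross to $\hat\mu(x)=\mo(x)$, follow its image back to $\mo(v)$, and stop. This has probability at least $\frac12(2D+2)^{-(2t+1)}$. The stopping probabilities sum to one, so before the shuffle the position of $\mo(v)$ is at most
\[
2(2D+2)^{2t+1}\le d^C,
\]
where $C$ depends only on $\eta$ and $\inf d_n$. For large $n$ we have $d^C\le\lfloor\sqrt n\rfloor$, so the shuffle does not move $\mo(v)$. With \eqref{eq:size}, this proves (i) with $2\eta$ in place of $\eta$. \qed

\subsection{Proof of part (ii)}

Let $k=\lfloor ne^{-Cd}\rfloor$. We may assume that $k\ge1$ and, by conditioning on its randomization, that $\Psi$ is deterministic. Let $H^+$ be the union of $H$ and the heavy edges of $G_2$, and put $N=G_2\setminus H^+$. Until the last paragraph we condition on the value of
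\[
\mathcal A=\big(G_1,\ H^+,\ \mo(H^+)\big).
\]
Then $\mo$ is uniform over the isomorphisms from $H^+$ to $\mo(H^+)$ and is independent of $N$. The edges of $N$ are independent, with probabilities at most $(d/n)/(1-d/n)\le q:=2d/n$. Every list produced by $\Psi$ is a function of $\mo(N)$.

A mutual information is at most the average relative entropy from any fixed reference law. We take the Erd\H{o}s--R\'enyi law on $W$ with edge probability $q$. For $q'\le q$, the relative entropy of Bernoulli$(q')$ from Bernoulli$(q)$ is at most $-\log(1-q)$. So for large $n$,
\begin{equation}
\label{eq:info}
I\big(\mo;\mo(N)\big)\le-\binom n2\log(1-q)\le2dn .
\end{equation}

Fix an isomorphism type of tree. Suppose that $H^+$ has $J$ components of this type, and choose one vertex $x_i$ in each. The vector $(\mo(x_i))_{i\le J}$ determines a bijection between these components and their images, and this bijection is uniformly distributed. The vector therefore has entropy at least $\log J!\ge J\log n-n$. By \eqref{eq:info} and subadditivity,
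\[
\sum_{i=1}^J\Ent\big(\mo(x_i)\mid\mo(N)\big)\ge J\log n-n-2dn .
\]
Let $\pi_i=\p(r_\Psi(x_i)\le k\mid\mathcal A)$. Revealing first whether $\mo(x_i)$ is among the top $k$ entries gives Fano's inequality for lists,
\[
\Ent\big(\mo(x_i)\mid\mo(N)\big)\le\log2+\log n-\pi_i\log(n/k).
\]
Since $\log(n/k)\ge Cd$, the last two displays give $\sum_i\pi_i\le4n/C$.

Fix an integer $t\ge1/\delta(\eta)$. The vertices in tree components of $H^+$ of order at most $t$ are covered by at most $t^t$ choices of a type and of vertices $(x_i)$. A component of $H$ is a component of $H^+$ unless it meets a heavy edge, which affects at most $2th$ vertices in components of order at most $t$. By \eqref{eq:size}, the probability in (ii) is at most $\eta+4t^t/C+o(1)$. Taking $C$ large proves (ii) with $2\eta$ in place of $\eta$. \qed

\section{Proof of Proposition \ref{prop:lower}}
\label{app:lower}

We let $\Pi_n$ be the equal mixture of the two priors described below. Regrets are nonnegative, so a lower bound under either prior suffices. An \emph{oracle} is a scheme that may depend on the template. Probabilities include the draw of the template.

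If the proposition fails for some $C$, then there are schemes $\Phi$ and levels $k\in B_n(C)$ whose mean regret tends to zero along a subsequence. On a further subsequence, one of the following holds.
\begin{itemize}
\item[] {\bf Case 1.} $k/n\to\alpha\in(0,1)$.
\item[] {\bf Case 2.} $d\to\infty$, $k=o(n)$ and $k\ge ne^{-Cd}$.
\item[] {\bf Case 3.} $d\to\infty$, $d\le\log n$ and $k\le d^C$.
\item[] {\bf Case 4.} $d$ is bounded and $k$ is constant.
\end{itemize}
In each case we find an oracle whose error is smaller than that of $\Phi$ by a positive constant.

\subsection{Case 1}

Let $X$ be a uniformly random subset of $V$. Let $G_1$ be empty, and let $G_2$ contain each pair inside $X$ with probability $1/n$ and no other pair. After averaging over $X$, the vertex $\mo(v^*)$ is uniform and independent of the observations. So $\Phi$ succeeds with probability $k/n$.

If $v^*\notin X$, the oracle lists the isolated vertices first, in random order. Otherwise it uses a random ordering. The fraction of isolated vertices tends to $(1+e^{-1/2})/2<0.9$ in probability. The oracle's success probability therefore has lower limit at least $\frac12\alpha+\frac12\min\{1,\alpha/0.9\}>\alpha$.

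\subsection{The second prior}

Put $\lambda=\min\{2,(1+\inf d_n)/2\}>1$ and $b=\min\{d,\log n\}-\lambda$. For large $n$, $b$ is bounded below by a positive constant. Draw independent fair bits $\xi_e$; these specify the template. Let $G_1\sim\ER(\lambda/n)$. Independently, let $N$ contain each pair $e$ with probability $\xi_eb/n$, and set $G_2=G_1\cup N$. No pair is heavy.

After averaging over $\xi$, we have $N\sim\ER(q)$ with $q=b/(2n)$. Given $(G_1,N,\mo)$, the bits $\xi_e$ with $e\notin N$ are independent, and each is zero with probability at least $1/2$. We write $\partial u$ for the set of neighbors of $u$ in $G_2$.

\paragraph{A reference set.}
For small $\epsilon>0$, consider the sets $S$ such that every $X\subseteq S$ meets at least $(1+\epsilon)|X|$ edges of $G_1[S]$. These sets are closed under unions, so there is a largest one, $K$. The graph $G_1[K]$ has minimum degree at least two, and $K$ contains every maximizer of $|G_1[S]|-(1+\epsilon)|S|$.

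As $\lambda>1$, whp $G_1$ has a component of linear order \cite{ER}. By Lemma~\ref{lem:forest}, if $\epsilon$ is small enough then its edges outnumber its vertices by at least $2\epsilon n$ whp. Hence $|G_1[K]|\ge\epsilon n$. The sum of the squared degrees of $G_1$ is $O(n)$ whp, so the Cauchy--Schwarz inequality gives a constant $c_1>0$ with $|K|\ge c_1n$ whp.

Using only the observed graphs, the oracle chooses an injection $\mu:K\to W$ that maps $G_1[K]$ into $\mo(G_2)$. One exists because $G_1\subseteq G_2$. Let $\sigma=\mo^{-1}\circ\mu$, let $U$ be the set of points that $\sigma$ moves, and put $Y=U\cup\sigma(U)$. Apply Lemma~\ref{lem:false} to the averaged model, with $M=G_1[K]$. It gives $\epsilon|U|\le\gamma_nn$, so $|Y|=o(n)$ whp. By the Cauchy--Schwarz inequality again,
\begin{equation}
\label{eq:Y}
\frac1n\,|(G_1)_Y|\to0
\qquad\text{and}\qquad
\frac1{bn}\sum_{u\in V}|\partial u\cap Y|\to0
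\qquad\text{in probability.}
\end{equation}

\paragraph{Signatures.}
For $u\in V$ and $v\notin K$, define
\[
D(u)=\{x\in K:\sigma(x)\in\partial u\},
\qquad
\chi(v,u)=\big|\{x\in D(u):\{v,x\}\notin G_1,\ \xi_{\{v,x\}}=0\}\big| .
\]
The oracle can compute both from $v$ and $\mo(u)$. A pair $\{v,x\}$ counted by $\chi$ is not an edge of $G_2$. Since $\sigma$ fixes $K\setminus U$, we have
\begin{equation}
\label{eq:D}
\begin{gathered}
\chi(v,v)\le|\partial v\cap Y|,\qquad
|D(v)|\ge|\partial v\cap K|-|\partial v\cap Y|,\\
|D(u)\cap\partial v|\le|\partial u\cap\partial v|+|\partial v\cap Y| .
\end{gathered}
\end{equation}
Given $(G_1,N,\mo)$, the variable $\chi(v,u)$ stochastically dominates a binomial with $|D(u)\setminus\partial v|$ trials and success probability $1/2$. Different vertices $v\notin K$ involve disjoint sets of bits.

\paragraph{Tips.}
Fix an integer $t$. Call $v$ a \emph{tip} if there are distinct vertices $v_1=v,v_2,\dots,v_t$ such that the edges of $G_1$ meeting them are exactly
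\begin{itemize}
\item in Case 2, those of the path $v_1,\dots,v_t$;
\item in Cases 3 and 4, those of a path $v_1,\dots,v_t,z$ with $z\in K$. We then put $v_{t+1}=z$.
\end{itemize}
The path is determined by $v$. None of $v_1,\dots,v_t$ lies in $K$, and deleting them does not change $K$. Summing over the possible paths gives
\[
\p(v^*\text{ is a tip})\ge c_1e^{-\lambda t}-o(1).
\]

For each tip $v$ the oracle will compute a shortlist $\Lambda_v\subseteq W$ such that the probability that $v^*$ is a tip with $\mo(v^*)\notin\Lambda_{v^*}$ tends to zero. The oracle puts the shortlist first if it has at most $k$ elements. Otherwise, and for vertices that are not tips, it copies $\Phi$. The mean regret of $\Phi$ is then at least
\begin{equation}
\label{eq:gain}
\p\big(v^*\text{ is a tip},\ |\Lambda_{v^*}|\le k,\ r_\Phi(v^*)>k\big)-o(1).
\end{equation}

\paragraph{A symmetry identity for Cases 3 and 4.}
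Condition on $G_1$ and fix a tip $v$. Let $G_1^-$ be $G_1$ with the $t$ edges of the path removed, let $I$ be its set of isolated vertices, and put $G^0=G_1^-\cup N$. Whp $|I|\ge n/10$ for every tip, since $e^{-\lambda}>1/10$. An \emph{arm} is a path $u_1,\dots,u_t,z$ with all $u_i\in I$.

Let $\varphi(g,u)\ge0$ be a function of a graph and a vertex that is unchanged when a permutation of $I$ is applied to both. The law of $G^0$ is invariant under these permutations, which act transitively on arms. So for every arm $P$,
\[
\E\big[\one\{P\subseteq N\}\varphi(G^0,u_1)\big]=q^t\,\E\varphi(G^0\cup P,u_1)=q^t\,\E\varphi(G_2,v).
\]
Summing over the $(|I|)_t=|I|!/(|I|-t)!$ arms gives
\begin{equation}
\label{eq:arms}
\E\varphi(G_2,v)=\frac{1}{(|I|)_t\,q^t}\ \E\sum_{\text{arms }P\subseteq N}\varphi(G^0,u_1).
\end{equation}
Let $f(g,u)$ be the probability, over $\mo$ and the randomization of $\Phi$, that $\mo(u)$ is among the first $k$ entries of $\Phi(G_1,\mo(g),v)$. This function has the required invariance because $\mo$ is uniform, and $\sum_uf(g,u)=k$.

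\subsection{Cases 2 and 3}

Here $b\to\infty$. Put $J=c_1b/4$. For a tip $v$, call a path $u_1,\dots,u_t$ in $G_2$ a \emph{candidate} if
\[
|D(u_i)|\ge J\quad\text{and}\quad\chi(v_i,u_i)\le J/10\qquad\text{for all }i\le t.
\]
In Case 3 we also require that $u_1,\dots,u_t,u_{t+1}$ be a path in $G_2$, where $u_{t+1}=\sigma(z)$. Let $\Lambda_v$ be the set of the vertices $\mo(u_1)$ over all candidates.

Call a tip \emph{good} if $|\partial v_i\cap K|\ge1.1J$ and $|\partial v_i\cap Y|\le J/10$ for all $i\le t$ and, in Case 3, if also $z\notin Y$ and $\deg_{G_1}(z)\le b$. The expected number of other tips is $o(n)$. Indeed, when $|K|\ge c_1n$, the number of edges of $N$ from $v_i$ to $K$ is binomial with mean at least $2J\to\infty$. The conditions involving $Y$ follow from \eqref{eq:Y}, and the expected number of edges of $G_1$ at vertices of degree above $b$ is $o(n)$. By \eqref{eq:D}, the true path of a good tip is a candidate, so $\mo(v)\in\Lambda_v$.

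\paragraph{The shortlist is short.}
Whp no two vertices of $G_2$ have three common neighbors. On that event, for a good tip and a vertex $u\ne v_i$ with $|D(u)|\ge J$, \eqref{eq:D} gives $|D(u)\setminus\partial v_i|\ge J/2$ for large $n$. By Hoeffding's inequality, the conditional probability that $\chi(v_i,u)\le J/10$ is at most $\rho=e^{-c_2b}$, where $c_2>0$ does not depend on $t$. These events are conditionally independent for different $i$.

Let $P_j(x)$ count the paths of length $j$ in $G_2$ that start at $x$. For large $n$ we have $\lambda+b/2\le b$, so $\E\sum_xP_j(x)\le nb^j$. Consider a candidate with $u_1\ne v_1$ for a good tip $v$.

Suppose that it agrees with the true path at some index, and let $j+1$ be the first. This is always so in Case 3. The conditional expected number of entries of $\Lambda_v$ arising in this way is at most $\sum_{j\ge1}\rho^jP_j(v_{j+1})$. For each $j$, a given vertex serves as $v_{j+1}$ for at most $b$ good tips. Averaging over $v^*$ and the graphs bounds this contribution by $b\sum_{j=1}^t(b\rho)^j=o(1)$.

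In Case 2 the candidate may instead differ from the true path at every index. The expected number of such candidates is at most $nb^{t-1}\rho^t\le ne^{-c_2tb/2}$. In that case $k\ge\max\{1,ne^{-Cd}\}\ge ne^{-2Cb}$ for large $n$.

We now fix $t>\max\{C,4C/c_2\}$. In both cases the expected number of false entries, on the events above, is $o(k)$. By Markov's inequality,
\[
\p\big(v^*\text{ is a tip},\ |\Lambda_{v^*}|>k\big)\to0 .
\]

\paragraph{The scheme $\Phi$ misses almost all tips.}
In Case 2, the automorphisms of $G_1$ act transitively on the tips and preserve the law of $N$. Given $G_1$, the pair $(\mo(G_2),\mo(v))$ thus has the same law for every tip $v$. Each tip is found with probability at most $k$ divided by the number of tips. The expected number found is at most $k=o(n)$.

In Case 3 we apply \eqref{eq:arms} to $f$. The sum on the right is at most $k$ plus the number of pairs of distinct arms in $N$ with the same end $u_1$. The union of two such arms is connected and contains a cycle. So it has $j\le2t$ vertices other than $z$ and at least $j+1$ edges. The expected number of such pairs is therefore $O(b^{2t+1}/n)=o(1)$. When $|I|\ge n/10$, the probability that $\Phi$ finds $v$ is $O(k/b^t)$. This tends to zero because $k\le(2b)^C$ and $t>C$.

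In both cases \eqref{eq:gain} is at least $c_1e^{-\lambda t}-o(1)$.

\subsection{Case 4}

Now $b$ lies between two positive constants. Take $t=1$ and
\[
\Lambda_v=\{\mo(u):u\in\partial\sigma(z),\ \chi(v,u)=0\}.
\]
Call a tip \emph{good} if it lies on no $4$-cycle of $G_2$ and its distance from $Y$ in $G_2$ exceeds $3$. The expected number of $4$-cycles is bounded, the sizes of balls of radius $3$ have bounded second moment, and $|Y|=o(n)$ whp. So the expected number of other tips is $o(n)$. A good tip has $\sigma(z)=z$ and $\chi(v,v)=0$, and hence $\mo(v)\in\Lambda_v$.

Choose a constant $\Delta$ so large that, with probability bounded away from zero, $v^*$ is a tip with $\deg_{G_1}(z)\le\Delta-k-1$. Condition on $G_1$, with $|K|\ge c_1n$ and $|I|\ge n/10$, and fix such a tip. Let $\mathcal E$ be the set of graphs in which
\begin{itemize}
\item $z$ has at most $\Delta$ neighbors, at least $k+1$ of them in $I$; and
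\item every neighbor of $z$ has a neighbor in $K\setminus\{z\}$.
\end{itemize}
This set is invariant under permutations of $I$. Moreover $\p(G^0\in\mathcal E)$ is bounded away from zero. To see this, first require that $z$ meet exactly $k+1$ edges of $N$, all leading into $I$. Then require that each of its at most $\Delta$ neighbors have an edge of $N$ to a vertex of $K$ that is neither $z$ nor a neighbor of $z$. These requirements involve disjoint sets of pairs, and each has probability bounded away from zero.

Apply \eqref{eq:arms} to $\varphi(g,u)=\one\{g\in\mathcal E\}(1-f(g,u))$. When $G^0\in\mathcal E$, the sum on the right is at least $(k+1)-k=1$. Hence
\[
\p\big(G_2\in\mathcal E,\ r_\Phi(v)>k\big)\ge\frac{\p(G^0\in\mathcal E)}{nq},
\]
which is bounded away from zero.

Suppose finally that $G_2\in\mathcal E$ and that $v$ is good. Each neighbor $u\ne v$ of $z$ has a neighbor $x_u\in K\setminus\{z\}$. We have $x_u\in D(u)$ because $x_u\notin Y$, and $x_u\notin\partial v$ because $v$ lies on no $4$-cycle. Given $(G_1,N,\mo)$, all the bits $\xi_{\{v,x_u\}}$ vanish with probability at least $2^{-\Delta}$, and then $\Lambda_v=\{\mo(v)\}$. So \eqref{eq:gain} is bounded away from zero, which proves the proposition. \qed

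\section{Proofs of the remaining results}
\label{app:rest}

\begin{proof}[Proof of Theorem \ref{thm:loss}]
Put $a_k=\ell_n(k+1)-\ell_n(k)\ge0$, so that $\sum_ka_k\le1$. The risk of $\Phi$ is $\ell_n(1)+\sum_ka_kL_k(\Phi)$. One scheme is Bayes optimal at all levels, so the excess risk equals $\sum_ka_kR_k(\Phi,\theta)$.

By Proposition~\ref{prop:lower}, for each $C$ there is $c>0$ such that, for large $n$, every scheme has mean excess risk at least $c\sum_{k\in B_n(C)}a_k$ under $\Pi_n$. Given a rule, choose for each $n$ a template whose excess risk is at least the mean. These templates form a sequence in $\Sd$, which proves necessity.

For sufficiency, fix $\eta\in(0,1/2)$ and take $C\ge1/\eta$ as in Theorem~\ref{thm:scales}. Let $k\notin B_n(C)$. If $k>(1-1/C)n$, the shuffle gives
\[
L_k(\hP)\le\frac{n-k}{n-\sqrt n}\le\eta+o(1).
\]
Otherwise $d^C<k<ne^{-Cd}$, which forces $d\le\log n$. Theorem~\ref{thm:scales}, applied along those $n$ for which $d\le\log n$, gives $R_k(\hP,\theta)\le2\eta+o(1)$ uniformly in such $k$. The excess risk of $\hP$ is therefore at most $\sum_{k\in B_n(C)}a_k+2\eta+o(1)$.
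\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
For $\ell_n(r)=\one\{r>k_n\}$, the condition of Theorem~\ref{thm:loss} says that for every $C$, eventually $k_n\notin B_n(C)$. When $\limsup k_n/n<1$, this is equivalent to \eqref{eq:window}. The second limit in \eqref{eq:window} forces $d_n=o(\log n)$. Conversely, if $d_n=o(\log n)$ then $k_n=\lfloor\sqrt n\rfloor$ satisfies \eqref{eq:window}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:stone}]
Choose $d_n\ge2$ tending to infinity so slowly that \eqref{eq:window} holds. The latent positions determine a template, and
\[
\E\sum_{e\text{ heavy}}p_e\le\frac n2\iint\kappa\,\one\{\kappa>d_n\}=o(n).
\]
So there is $\epsilon_n\to0$ such that the sum is at most $\epsilon_nn$ whp. Corollary~\ref{cor:bayes} and \eqref{eq:size} hold along every sequence of templates that obey this bound, and hence uniformly over such templates.

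A scheme that does not see the positions can do no better than one that does. It follows that $L_{k_n}(\hP)$ and the Bayes error of the latent position model both equal $\p(v^*\text{ is acyclic})+o(1)$. The model is exchangeable and $\hP$ treats labels symmetrically, so both errors are the same at every vertex.

By \eqref{eq:size}, for large fixed $t$ the probability that $v^*$ is acyclic is within $\eta+o(1)$ of $\p(|\mathcal C(v^*)|\le t)$. By the standard branching process approximation for integrable kernels \cite{BJR,BJRcut}, the latter converges to the probability that the process in the statement has at most $t$ individuals. Let $t\to\infty$ and then $\eta\to0$.
\end{proof}

\end{document}
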